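# Lower bounds for empirical Bayes copula estimation under arbitrary priors on the Bernstein degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical checkerboard Bernstein copula of Lu and Ghosh selects its polynomial degrees from a posterior distribution. We ask how far the method can be improved by changing the prior, and allow any prior that depends on the sample size $n$ but not on the data. The dimension $d\ge2$ is fixed. Suppose that, at one copula with a Lipschitz density, the posterior concentrates on degrees of order $k_n$, where $n^{2/(d+1)}\le k_n\le n$. Then, at a fixed copula with a bounded density, the posterior mean and a posterior draw have uniform error at least of order $k_n^{-1/2}$. This bound is sharp: it is the worst-case rate of using the degree $k_n$ without looking at the data. For the recommended order $n^{2/3}$ it equals $n^{-1/3}$. We also show that no prior makes the posterior concentrate, at all nondegenerate smooth copulas, on the degrees that minimize the usual asymptotic integrated mean squared error criterion. A simple non-Bayesian selector attains those degrees and is root-$n$ consistent uniformly over all copulas.

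## 1. Introduction

A copula describes the dependence among several variables separately from their marginal behavior. If $(X_1,\ldots,X_d)$ has continuous marginal distribution functions $F_1,\ldots,F_d$, its copula $C$ is the distribution function of $(F_1(X_1),\ldots,F_d(X_d))$. From $n$ independent observations, the empirical copula estimates every $C$ with uniform error of order $n^{-1/2}$. It is a step function, however, and smooth estimators are often preferred.

The empirical Bernstein copula of Sancetta and Satchell [12] smooths it with polynomials of degrees $m=(m_1,\ldots,m_d)$. The mean squared error analysis of Janssen et al. [4] leads to degrees of order $n^{2/3}$, with a constant that depends on $C$. Segers et al. [14] take all degrees equal to $n$ and obtain the empirical beta copula. Data-adaptive extensions of that estimator are studied by Kojadinovic and Yi [8] and Kojadinovic and Martini [7].

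Lu and Ghosh [9] introduce the empirical checkerboard Bernstein copula (ECBC), which is a copula for all degrees. They place a prior on $m$ and take as likelihood the ECBC density evaluated at the sample from which it was built. They prove consistency when $m$ is averaged over their shifted Poisson prior, a result that does not involve the posterior. Lyu et al. [10] compare the selector numerically with the fixed degree $\lfloor n^{2/3}\rfloor$, and note that pronounced curvature calls for data-adaptive degrees.

One would like a prior whose posterior uses degrees of order $n^{2/3}$ at smooth copulas, and larger ones when the copula is rough or strongly curved. We prove that the likelihood prevents this. The following statements hold for every fixed $d\ge2$.

1. If the posterior concentrates on degrees of order $k_n\in[n^{2/(d+1)},n]$ at one copula with a Lipschitz density, then the best possible worst-case uniform rate of the posterior mean, or of a posterior draw, is exactly $k_n^{-1/2}$ (Theorem 2).
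2. If a posterior draw is root-$n$ consistent at every copula with a bounded density, then its largest degree cannot be $o(n)$ at any copula that has a Lipschitz density and no coordinate independent of the others (Theorem 3).
3. If the posterior concentrates on degrees of order $n^{2/3}$ at one copula with a Lipschitz density, then at some $C^\infty$ copula it selects degrees that are worse than no smoothing, as measured by the asymptotic integrated mean squared error criterion (Theorem 4).
4. The ECBC itself has no such limitation. A plug-in selector with a safeguard minimizes that criterion asymptotically at every nondegenerate $C^2$ copula, and is uniformly root-$n$ consistent (Theorem 5).

The lower bounds come from one comparison of two posteriors (Theorem 1). Increasing the degrees raises the likelihood, because each observation contributes to the fitted density at its own location. This reward is smaller when the observations are concentrated on a small set. Strongly dependent data, which need less smoothing, therefore give less support to large degrees. The prior cancels from the comparison.

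It is classical that an in-sample kernel likelihood favors undersmoothing (Duin [3]). That fact alone leaves open whether a prior could compensate. The closest impossibility result we know is due to Arlot [1], who shows that dimension-based penalties are suboptimal in heteroscedastic regression. Szabó [15] obtains suboptimal rates for a particular empirical Bayes procedure when the loss does not match the likelihood. We know of no earlier lower bound for the ECBC that holds for all priors. Cancelling a common penalty between two problems is the exchange argument of monotone comparative statics (Topkis [16]). The work here lies in controlling the rank likelihood uniformly over the degrees.

Section 2 describes the model and proves the comparison. Section 3 applies it to the selection of degrees, and Section 4 discusses the scope of the results.

## 2. The Empirical Bayes Copula Model with an Arbitrary Prior

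Throughout, $d\ge2$ is fixed and $\|\cdot\|$ is the supremum norm. The letters $A$ and $\kappa$ denote large and small positive constants, which may change from line to line and depend only on $d$ unless we say otherwise. We write
$$q(u)=u(1-u),\qquad m_-=\min_jm_j,\qquad m_+=\max_jm_j,\qquad D(m)=\prod_j\sqrt{m_j}.$$

The procedure uses only ranks, so we may take the observations $V_1,\ldots,V_n$ to be i.i.d. from $C$. Let $R_{ij}$ be the rank of $V_{ij}$ in coordinate $j$, and put $U_{ij}=R_{ij}/(n+1)$ and $J_r=[(r-1)/n,r/n)$. The empirical checkerboard copula $C_n^\#$ spreads mass $1/n$ uniformly over each box $\prod_jJ_{R_{ij}}$.

The Bernstein operator is $B_mF(u)=E\,F(Y_1/m_1,\ldots,Y_d/m_d)$, where the $Y_j\sim\mathrm{Bin}(m_j,u_j)$ are independent. It is a contraction for $\|\cdot\|$, and the ECBC is $C^\#_{m,n}=B_mC_n^\#$. For every copula $C$,
$$\|B_mC-C\|\le\sum_j\frac1{2\sqrt{m_j}},\qquad E\|C_n^\#-C\|\le\frac A{\sqrt n}.\tag{1}$$
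Both bounds are standard. The first follows from the Lipschitz property of copulas [14], and the second from that property and Kiefer's inequality [6].

For a scalar degree $m$, let $h_{m,u}(v)=m\Pr\{\mathrm{Bin}(m-1,u)=\lfloor mv\rfloor\}$. The ECBC has density
$$c^\#_{m,n}(u)=n^{d-1}\sum_{k=1}^n\prod_{j=1}^d\int_{J_{R_{kj}}}h_{m_j,u_j}(v)\,dv.$$
By a *prior* we mean any nonrandom probability distribution $p_n$ on $\{1,2,\ldots\}^d$. Integrating the latent variables out of the model of [9] gives the posterior
$$\Pi(m)\propto p_n(m)\prod_{i=1}^nc^\#_{m,n}(U_i).$$

To isolate the part that depends on the data, define
$$g_m(r,s)=\frac{\int_{J_s}h_{m,r/(n+1)}}{\int_{J_r}h_{m,r/(n+1)}},\qquad S(m)=\sum_{i=1}^n\log\sum_{k=1}^n\prod_{j=1}^dg_{m_j}(R_{ij},R_{kj}).$$
The term $k=i$ equals one, so $S\ge0$. Each column of ranks is a permutation, so the product of the denominators over all $i$ and $j$ is nonrandom. Hence
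$$\Pi(m)\propto\tilde p_n(m)e^{S(m)}\tag{2}$$
for some nonrandom weights $\tilde p_n(m)\ge0$.

We use two families of *test copulas*, indexed by an even integer $L\ge4$.

* The *block copula* has density $L^{d-1}$ on $\bigcup_{l=1}^L[(l-1)/L,l/L)^d$ and zero elsewhere.
* The *band copula* has the $C^\infty$ density $\prod_{j=2}^dL\chi(L\langle u_j-u_1\rangle)$. Here $\langle\cdot\rangle$ is the distance to the nearest integer. The function $\chi$ is a fixed even $C^\infty$ probability density supported in $[-1,1]$, with $\chi\le1$ everywhere and $\chi=1$ on $[-1/4,1/4]$.

Both densities have maximum $L^{d-1}$ and attain it on all cubes $[(l-1)/(4L),l/(4L))^d$. Both vanish outside a set of volume at most $(2/L)^{d-1}$.

### 2.1. The Checkerboard Bernstein Kernel

**Lemma 1.** *Let $m\ge1$ be an integer and $r,s\in\{1,\ldots,n\}$.*

*(i) For $u\in(0,1)$, the function $h=h_{m,u}$ is nondecreasing on $(0,u]$ and nonincreasing on $[u,1)$, and*
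$$\left|\log\frac{h(v)}{h(u)}+m\int_u^v\frac{v-x}{q(x)}\,dx\right|\le\left|\int_u^v\frac{dx}{q(x)}\right|.$$

*(ii) If $|s-r|\le n\,q(r/(n+1))/(4\sqrt m)$, then $g_m(r,s)\ge e^{-2}$.*

*(iii) If $0\le\mu\le\min(m,n^2)$, then $g_m(r,s)\le A\exp(-\sqrt\mu\,|s-r|/n)$.*

**Proof.** Taking ratios of successive binomial probabilities gives, for $w<v$,
$$\log\frac{h(v)}{h(w)}=-\sum_{w<k/m\le v}\{\operatorname{logit}(k/m)-\operatorname{logit}u\}.\tag{3}$$
For a nonnegative monotone function $F$ on an interval, $|\sum F(k/m)-m\int F|\le\sup F$. Since $\operatorname{logit}'=1/q$, this proves (i).

Now let $u=r/(n+1)\in J_r$ and $q=q(u)$. Within distance $q/2$ of $u$, the function $q(\cdot)$ lies in $[q/2,3q/2]$. Therefore
$$e^{-1-mt^2/q}\le\frac{h(u+t)}{h(u)}\le e^{1-mt^2/(3q)},\qquad|t|\le q/2.\tag{4}$$
In (ii) we may assume $s\ne r$. Every $v\in J_s$ then satisfies $|v-u|\le2|s-r|/n\le q/(2\sqrt m)$. Thus $h(v)\ge e^{-2}\max h$, which proves (ii).

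For (iii), take $s>r$; the case $s<r$ is symmetric. Since $\operatorname{logit}'\ge4$, equation (3) gives
$$\log\frac{h(v+t)}{h(v)}\le4-2mt^2\le5-\sqrt m\,t,\qquad u\le v\le v+t<1.$$
Hence $\int_{J_s}h\le e^6e^{-\sqrt\mu(s-r)/n}\int_{J_{r+1}}h$.

Put $t=1/(8n)\le q/2$. By monotonicity, $\int_{J_{r+1}}h\le8\int_u^{u+t}h$. By (4), the integrals of $h$ over $[u-t,u]$ and $[u,u+t]$ differ by a factor of at most $\sqrt3e^2$. One of these two intervals lies in $J_r$, which proves (iii). ∎

Let $\mathcal E$ be the event that, for every $j$ and every interval $J\subset[0,1]$,
$$\big|n^{-1}\#\{i:V_{ij}\in J\}-|J|\big|\le(\log n)^2\big(\sqrt{|J|/n}+1/n\big).$$
Bernstein's inequality and a union bound over the intervals with endpoints in $n^{-1}\mathbb Z$ show that $\Pr(\mathcal E)\to1$.

### 2.2. A Uniform Expansion of the Likelihood

Let $\phi(u)=2\arcsin\sqrt u$, so that $\phi'=q^{-1/2}$. If $C$ has density $c$, then $(\phi(V_{1j}))_{j\le d}$ has density
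$$f(y)=c\big(\sin^2(y_1/2),\ldots,\sin^2(y_d/2)\big)\prod_j\tfrac12\sin y_j$$
on $[0,\pi]^d$. We extend $f$ by zero and put
$$I(c)=\int c\log c,\qquad\psi_c(\lambda)=\int_{f>0}f\log(1+\lambda/f),\qquad\lambda_m=\frac{D(m)}{(2\pi)^{d/2}(n-1)}.$$

**Lemma 2.** *Let $c$ be a Lipschitz copula density or the density of a block copula. Let $\gamma,\eta>0$ and $n^\gamma\le a\le n^{2/3}$. For large $n$, with probability at least $1-\eta$, all degrees $m\in[a,n^{7/5}]^d$ satisfy*
$$\psi_c(\lambda_m/3)-e(m)\le\frac{S(m)}n+\log\lambda_m-I(c)+d\le\psi_c(\lambda_m)+e(m),$$
*where $e(m)=\Omega\,(a^{-1/2}+n^{-2/3}\sqrt{m_+})$. For Lipschitz $c$, the constant $\Omega$ depends only on $d$ and $\eta$. For a block copula it also depends on $L$.*

**Proof.** Put $z_i=(\sqrt{m_j}\,\phi(V_{ij}))_{j\le d}$ and define
$$G_{ik}=e^{-|z_i-z_k|^2/2},\qquad T(m)=\sum_i\log\sum_kG_{ik}.$$
We need a covering bound in the style of Devroye and Wagner [2]. For any points $z,z_1,\ldots,z_n$ of $\mathbb R^d$,
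$$\sum_i\frac{e^{-|z_i-z|^2/4}}{\sum_kG_{ik}}\le A.\tag{5}$$
To see this, divide $\mathbb R^d$ into unit cubes. The $i$th denominator is at least $e^{-d/2}$ times the number of points in the cube containing $z_i$. Each cube therefore contributes at most $e^{d/2}$ times the supremum of $e^{-|\cdot-z|^2/4}$ over it, and these suprema have a bounded sum.

**Step 1. Replacing $S$ by $T$.** We work on $\mathcal E$. Call $i$ *interior* if $q(V_{ij})\ge a^{-3/5}$ for all $j$. The expected number of other indices is at most $Ana^{-3/5}$. By Lemma 1(iii), each contributes at most $A\log n$ to $|S-T|$, whatever $m$ is. Their total contribution has expectation $o(n/\sqrt a)$.

Fix an interior $i$ and a coordinate $j$. Write $x=V_{ij}$, $u=U_{ij}$, $q=q(x)$ and $\sigma=\sqrt{q/m_j}$. With $F$ the empirical distribution function of coordinate $j$, define
$$\omega_{ij}(m_j)=\sup_{y\in[0,1]}\frac{|F(y)-F(x)-(y-x)|+1/n}{\sigma+|y-x|},\qquad\rho_{ij}=\omega_{ij}(m_j)+(aq)^{-1/2}.$$
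Since $n\sigma\ge n^{1/10}$, we have $\omega_{ij}\le An^{-1/20}\log^2n$. Also $(aq)^{-1/2}\le a^{-1/5}$, so $\rho_{ij}\log^3n\to0$ uniformly. Moreover, for large $n$,
$$\sigma\le q\rho_{ij},\qquad|u-x|\le A\sqrt{q/n}\,\log^2n\le q\rho_{ij}.$$

Take any $k$, and put $y=V_{kj}$ and $\zeta=|y-x|/\sigma$. Every $v\in J_{R_{kj}}$ satisfies
$$|(v-u)-(y-x)|\le\rho_{ij}\sigma(1+\zeta).$$
Suppose first that $\zeta\le\log n$. On the convex hull of $x,y,u,v$ we have $q(\cdot)=q\{1+O(\rho_{ij}(1+\zeta))\}$. By Lemma 1(i) and $\phi'=q^{-1/2}$, both $-2\log\{h_{m_j,u}(v)/h_{m_j,u}(u)\}$ and $(z_{kj}-z_{ij})^2$ equal $\zeta^2+O(\rho_{ij}(1+\zeta)^3)$. Applying this also with $k=i$, we obtain
$$\log g_{m_j}(R_{ij},R_{kj})=-\tfrac12(z_{kj}-z_{ij})^2+O\big(\rho_{ij}(1+|z_{kj}-z_{ij}|)^3\big),$$
and the remainder tends to zero uniformly.

If $\zeta>\log n$, then $|v-u|\ge\frac12\sigma\log n$. Monotonicity and the same estimates at that distance show that $g_{m_j}(R_{ij},R_{kj})$ and $G_{ik}$ are both at most $\exp(-\log^2n/9)$. Since $g\le A$, the indices $k$ for which this occurs in some coordinate contribute at most $1/n$ to either inner sum.

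Both inner sums are at least one. The $i$th terms of $S$ and $T$ therefore differ by at most $A(\rho_iW_i+1/n)$, where
$$\rho_i=\sum_j\rho_{ij},\qquad W_i=\frac{\sum_kG_{ik}(1+|z_i-z_k|)^3}{\sum_kG_{ik}}.$$
Jensen's inequality, the bound $e^{-t^2/2}(1+t)^9\le Ae^{-t^2/4}$ and (5) give $\sum_iW_i^3\le An$. By Hölder's inequality, with sums over interior indices,
$$\sum_i\rho_iW_i\le An\Big(n^{-1}\sum_i\rho_i^{3/2}\Big)^{2/3}.\tag{6}$$

The standard maximal inequality for the uniform empirical process gives
$$E\Big[\sup_{|y-x|\le t}|F(y)-F(x)-(y-x)|^2\,\Big|\,V_{ij}=x\Big]\le A(t/n+n^{-2}).$$
Summing over the shells $t=2^l\sigma$, $l\ge0$, yields $E[\omega_{ij}^2\mid V_{ij}]\le A/(n\sigma)$ whenever $n\sigma\ge1$. At the reference value $m_j=n^{2/3}$ this bound is $An^{-2/3}q^{-1/2}$. The other degrees are controlled by the pathwise inequality
$$\omega_{ij}(m_j)\le\max(1,n^{-1/3}\sqrt{m_j})\,\omega_{ij}(n^{2/3}).$$
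Now use $\int_0^1q^{-3/4}<\infty$, $n^{-1/3}\le a^{-1/2}$ and Minkowski's inequality in (6). On $\mathcal E$ we get
$$|S(m)-T(m)|\le\Xi_n\,n\big(a^{-1/2}+n^{-2/3}\sqrt{m_+}\big),\tag{7}$$
where $\Xi_n$ does not depend on $m$ and $E\,\Xi_n\le A$.

**Step 2. Concentration.** By (5), adding one point increases $T$ by an amount in $[0,\log n+A]$. The bounded differences inequality [11] gives
$$\Pr\{|T(m)-ET(m)|>n^{2/3}\}\le2\exp(-\kappa n^{1/3}/\log^2n).$$
There are polynomially many $m$, and $n^{2/3}\le n/\sqrt a$. We may therefore replace $T$ by $ET$.

**Step 3. The expectation.** If $Z$ is a sum of independent $[0,1]$-valued variables and $EZ=\nu$, then
$$\log(\tfrac13+\nu)\le E\log(1+Z)\le\log(1+\nu).\tag{8}$$
The upper bound is Jensen's inequality, and the lower bound is trivial for $\nu\le2/3$. For larger $\nu$, note that
$$Ee^{-tZ}\le e^{-\nu(1-e^{-t})},\qquad\log(1+z)=\int_0^\infty e^{-t}(1-e^{-tz})\,\frac{dt}t.$$
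So it suffices to treat Poisson $Z$. In that case $E\log(1+Z)=\log\nu+E(X\log X)$, where $X=Z/\nu$. The inequality $x\log x-x+1\ge3(x-1)^2/\{2(x+2)\}$ and Cauchy–Schwarz give
$$E(X\log X)\ge\frac32\,\frac{\{E(X-1)^2\}^2}{E\{(X-1)^2(X+2)\}}=\frac3{2(1+3\nu)}\ge\frac1{3\nu},$$
which proves (8).

Let $f_m$ be the convolution of $f$ with the centered normal density of covariance $\operatorname{diag}(1/m_j)$. Given that the first transformed observation equals $y$, the sum $\sum_{k>1}G_{1k}$ has mean $f_m(y)/\lambda_m$. Hence $ET/n$ lies between $\int f\log(\frac13+f_m/\lambda_m)$ and $\int f\log(1+f_m/\lambda_m)$.

In either bound, replacing $f_m$ by $f$ costs at most
$$\epsilon_m=\int f\log_+(f/f_m).$$
For the lower bound this is immediate. For the upper bound the cost is at most $\int(f_m-f)_+=\int(f-f_m)_+\le\epsilon_m$. Since $\int f\log f=I(c)-d$, the resulting bounds are those in the statement.

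**Step 4. The approximation error.** Put $\varsigma=m_-^{-1/2}$. If $c$ is Lipschitz, then $f$ is Lipschitz on $\mathbb R^d$, with constant $\ell$, say. Where $f\ge2\sqrt d\,\ell\varsigma$, we have $f_m\ge f-\sqrt d\,\ell\varsigma\ge f/2$. Elsewhere, with $\xi$ a standard normal vector,
$$f_m\ge\tfrac12f\Pr\{|\xi|\le f/(2\ell\varsigma)\}\ge\kappa f\,\{f/(\ell\varsigma)\}^d.$$
In both cases $f\log_+(f/f_m)\le A\ell\varsigma$. By symmetry of the kernel, $f_m-f=o(\varsigma)$ wherever $f$ is differentiable. Dominated convergence gives $\epsilon_m=o(\varsigma)$ as $m_-\to\infty$.

For a block copula, $f$ is a finite sum of products of nonnegative univariate functions, each concave on an interval and zero outside it. Such a function keeps at least half of its value on a one-sided neighborhood whose length is a quarter of that interval. Thus $f_m\ge\kappa_Lf$. Since $f$ has bounded variation, $\epsilon_m\le\kappa_L^{-1}\int|f-f_m|\le A_L\varsigma$.

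Markov's inequality for $\Xi_n$ in (7) completes the proof. ∎

### 2.3. The Likelihood at Large Degrees

When $D(m)$ is much larger than $n$, the size of $S(m)$ is governed by close pairs of observations.

**Lemma 3.** *Let $C$ have a bounded density $c$, and put $N(\mu)=\|c\|n^2/D(\mu)$. The following hold for large $n$.*

*(i) For $\mu\in[1,n^{7/5}]^d$ and $t\ge0$, with $m\ge\mu$ understood coordinatewise,*
$$\Pr\Big[\mathcal E,\ \sup_{m\ge\mu}S(m)>n\log\Big\{1+A\,\frac{N(\mu)+t}n\Big\}\Big]\le\frac2{N(\mu)+t}+\frac4n.$$

*(ii) If $m_+\le n$ and $N(m)\le\kappa n$, then $E(e^{S(m)}1_{\mathcal E})\le e^{AN(m)}$.*

*(iii) Let $C$ be a test copula and fix $\gamma,A'>0$. If $m\in[n^\gamma,n]^d$ and $N(m)\le A'n$, then*
$$\Pr\{\mathcal E,\ S(m)<\kappa'N(m)-t\}\le1/t\qquad(t>0),$$
*where $\kappa'>0$ depends only on $d$ and $A'$.*

**Proof.** On $\mathcal E$ we have $|V_{ij}-V_{kj}|\le2|R_{ij}-R_{kj}|/n+3\log^4n/n$. Put $E_{ik}=\exp(-\frac12\sum_j\sqrt{\mu_j}\,|V_{ij}-V_{kj}|)$. Lemma 1(iii) shows that, on $\mathcal E$ and for all $m\ge\mu$,
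$$e^{S(m)}\le\prod_i\Big(1+A\sum_{k\ne i}E_{ik}\Big).\tag{9}$$
Also $E_{ik}\le1$ and $E(E_{ik}\mid V_i)\le\theta:=4^d\|c\|/D(\mu)$ for $k\ne i$.

The sum $\sum_{i\ne k}E_{ik}$ has mean at most $n^2\theta$ and variance at most $2n^2\theta+4n^3\theta^2$. Chebyshev's inequality and the arithmetic–geometric mean inequality in (9) give (i).

For (ii), take $\mu=m$ and expand (9) as a sum over maps $\sigma$ of $\{1,\ldots,n\}$ into itself. The term of $\sigma$ is $\prod_{\sigma(i)\ne i}AE_{i\sigma(i)}$. Its expectation factors over the components of the graph with edges $\{i,\sigma(i)\}$. A component with $s\ge2$ vertices contributes at most $A^s\theta^{s-1}$, as one sees by keeping a spanning tree and integrating out its leaves one at a time. A given set of $s$ vertices carries at most $s^s$ maps. The expectation of the right side of (9) is thus at most
$$\exp\Big\{\sum_{s\ge2}\binom ns(As)^s\theta^{s-1}\Big\}\le\exp\Big\{\theta^{-1}\sum_{s\ge2}(eAn\theta)^s\Big\}.$$
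This proves (ii) once $eAn\theta\le1/2$.

For (iii), consider the $2L$ diagonal cubes of side $1/(4L)$ in $[1/4,3/4]^d$. For large $n$ they contain at least $D(m)/\|c\|$ disjoint boxes with sides $1/(100\sqrt{m_j})$. Each box has probability $100^{-d}\|c\|/D(m)\le A'/n$.

Let $Y$ count the boxes that contain at least two observations. The binomial formula gives $EY\ge\kappa''N(m)$, where $\kappa''$ depends only on $d$ and $A'$. Increasing functions of distinct multinomial counts are nonpositively correlated [5], so $\operatorname{Var}Y\le EY$. Hence $\Pr(Y<EY/2-t)\le1/(2t)$.

On $\mathcal E$, two observations in the same box satisfy $|R_{ij}-R_{kj}|\le n/(50\sqrt{m_j})$ and $q(U_{ij})\ge1/6$ for all $j$. Lemma 1(ii) gives $S(m)\ge Y\log(1+e^{-2d})$, and (iii) follows. ∎

### 2.4. Comparison of Two Posteriors

Fix $\gamma>0$ and sequences satisfying $n^\gamma\le a_n\le b_n\le n$ and $a_n\le n^{2/3}$. Define
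$$\beta_n=\max\{b_n,(n^2/a_n)^{1/d}\},\qquad\tau_n=\min\{\beta_n^{d/2},\,n^2\beta_n^{-d/2}\},$$
$$\mathcal A_n=\{m:a_n\le m_-\le m_+\le b_n\},\qquad\mathcal B_n(K)=\{m:m_-\ge K\beta_n\}.$$
Note that $n^{2/(d+1)}\le\beta_n\le n$. Subscripts $0$ and $1$ refer to independent samples of size $n$ from copulas $C_0$ and $C_1$, analyzed with the same prior.

**Theorem 1.** *Let $C_0$ have a Lipschitz density. There is an $L_0$, depending only on $C_0$, with the following property. For every test copula $C_1$ with $L\ge L_0$ and every $\eta\in(0,1)$, there is a $K>1$ such that, for all large $n$ and every prior, with probability at least $1-\eta$,*
$$\Pi_1(m)\,\Pi_0(\mathcal A_n)\le Ke^{-\tau_n/K}\,\Pi_0(m)\,\Pi_1(\mathcal A_n)\qquad\text{for all }m\in\mathcal B_n(K).\tag{10}$$
*The constant $K$ does not depend on the prior or on $(a_n,b_n)$. For band copulas it does not depend on $L$ either.*

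**Proof.** Put $\Delta=S_1-S_0$ and $Z_i(\mathcal S)=\sum_{m\in\mathcal S}\tilde p_n(m)e^{S_i(m)}$. By (2), it suffices to prove
$$Z_0(\mathcal A_n)\sup_{\mathcal B_n(K)}e^{\Delta}\le Ke^{-\tau_n/K}Z_1(\mathcal A_n).\tag{11}$$
Write
$$H=L^{d-1},\qquad x=x(m)=D(m)/n,\qquad x_n=\beta_n^{d/2}/n,\qquad\Theta=I(c_1)-I(c_0).$$
The constants $\kappa_1,\ldots,\kappa_4$ and $\Lambda$ below depend only on $d$ and $C_0$.

Jensen's inequality gives $e^\Theta\ge\kappa_1H$, where $\kappa_1=2^{1-d}/\|c_0\|$. We take $L_0$ so large that $\kappa_1H\ge8$. With $A$ as in Lemma 3(i), choose $\Lambda\ge1$ such that $2^{d/2}A/\Lambda\le\kappa_1/8$. Then
$$\log(1+2^{d/2}AH/\Lambda)\le\Theta-1.\tag{12}$$

We have $(2\pi)^{-d/2}x\le\lambda_m\le x$, and consequently
$$\psi_{c_0}(\lambda_m)\le\log(1+\pi^dx),\qquad\psi_{c_0}(\lambda_m/3)\ge\log\Big(1+\frac{\lambda_m}{3\|c_0\|}\Big),\qquad0\le\psi_{c_1}(\lambda_m)\le x\,|\{f_1>0\}|.$$
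The middle quantity is at least $2\kappa_2x$ when $x\le\Lambda$. The volume $|\{f_1>0\}|$ tends to zero as $L\to\infty$, because the arcsine law is absolutely continuous. We enlarge $L_0$ so that this volume is at most $\kappa_2$.

Now apply Lemma 2 to both samples, with $a=a_n$. With probability at least $1-\eta/2$, all $m\in[a_n,n^{7/5}]^d$ satisfy
$$\Delta(m)/n-\Theta\ge-\log(1+\pi^dx)-e(m),\tag{13}$$
$$\Delta(m)/n-\Theta\le-\kappa_2x+e(m)\qquad\text{if }x\le\Lambda.\tag{14}$$
For band copulas, the constant $\Omega$ in $e(m)$ does not depend on $L$. Since $a_n^{-1/2}\le x_n$ and $\beta_n^{d-1}\ge n^{2/3}$,
$$x\le x_n,\quad e(m)\le2\Omega x_n\quad\text{on }\mathcal A_n;\qquad x\ge Kx_n,\quad e(m)\le\frac{2\Omega x}{\sqrt K}\quad\text{on }\mathcal B_n(K).\tag{15}$$
Also $e(m)\to0$ uniformly on $\mathcal A_n$. Set $\delta=1/(\pi^d+2\Omega+1)$.

**Case 1: $x_n\le\delta$.** By (13) and (15),
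$$\Delta/n-\Theta\ge x_n-x_n/\delta\qquad\text{on }\mathcal A_n.$$
We show that $\Delta/n-\Theta\le-x_n/\delta$ on $\mathcal B_n(K)$. This implies (11), because $\tau_n=nx_n$ in this case.

Let $m\in\mathcal B_n(K)$ with $x\le\Lambda$. Then $m_+\le\Lambda^2n^{4/3}$, so (14) applies. For $K$ large, (15) gives $\Delta/n-\Theta\le-\kappa_2Kx_n/2\le-x_n/\delta$.

If instead $x>\Lambda$, round each coordinate of $m$ down to a power of two. Then halve coordinates that exceed $\beta_n$, one at a time, until $D\le\Lambda n$. The resulting vector $\mu\le m$ satisfies
$$2^{-d/2}\Lambda n\le D(\mu)\le\Lambda n,\qquad\mu_-\ge\beta_n/2,\qquad\mu_+=O(n^{4/3}).$$
There are $O(\log^dn)$ such vectors. Apply Lemma 3(i) with $t=0$ to each of them, and use (12). With probability tending to one, all these $m$ satisfy
$$\Delta(m)/n\le S_1(m)/n\le\Theta-1\le\Theta-x_n/\delta.$$

**Case 2: $x_n>\delta$.** Put $t=20/\eta$. Lemma 3(i) with $\mu=(K\beta_n,\ldots,K\beta_n)$ shows that, with probability at least $1-2/t-o(1)$,
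$$\sup_{\mathcal B_n(K)}e^\Delta\le e^{At}\Big(1+\frac{AH}{Kx_n}\Big)^n.\tag{16}$$

Split $\mathcal A_n$ into the set $\mathcal A'$ on which $1+\pi^dx\le\kappa_1H/4$ and the remainder $\mathcal A''$. On $\mathcal A'$, inequality (13) and the bound $1+\pi^dx\le2x_n/\delta$ give
$$e^{\Delta/n}\ge\frac{\kappa_1H}{2(1+\pi^dx)}\ge1+\frac{\kappa_1H}{4(1+\pi^dx)}\ge1+\frac{\kappa_1\delta H}{8x_n}.\tag{17}$$

On $\mathcal A''$ we have $x\ge\kappa_1H/(8\pi^d)$. Lemma 3(iii) therefore applies to $C_1$, with a constant $\kappa_3$ that does not depend on $L$. After a final enlargement of $L_0$, Lemma 3(ii) applies to $C_0$. For each $m\in\mathcal A''$ we obtain
$$\Pr\{\mathcal E_1,\ S_1(m)<\kappa_3Hn/x-t\}\le1/t,\qquad E(e^{S_0(m)}1_{\mathcal E_0})\le e^{\kappa_3Hn/(2x)}.$$
Give $m\in\mathcal A''$ the weight $\tilde p_n(m)e^{\kappa_3Hn/x}$, and let $W$ be the total weight. Apply Markov's inequality to the weight of those $m$ for which the lower bound on $S_1$ fails, and also to $Z_0(\mathcal A'')$. With probability at least $1-3/t-o(1)$,
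$$Z_1(\mathcal A'')\ge\tfrac12e^{-t}W,\qquad Z_0(\mathcal A'')\le tWe^{-\kappa_3Hn/(2x_n)}.$$
Together with (17), this yields
$$Z_1(\mathcal A_n)\ge\frac{e^{-t}}{2t}(1+y)^nZ_0(\mathcal A_n),\qquad y=\frac{\kappa_4\delta H}{x_n},\quad\kappa_4=\min\Big(\frac{\kappa_1}8,\frac{\kappa_3}2\Big).$$

For $K\ge2A/(\kappa_4\delta)$, the right side of (16) is at most $e^{At}(1+y/2)^n$. Finally,
$$\Big(\frac{1+y/2}{1+y}\Big)^n\le e^{-n\min(y,1)/4}\le e^{-\kappa_4\delta\tau_n/4}.$$
This gives (11) after increasing $K$.

In both cases the exceptional probability is at most $3\eta/4+o(1)$, uniformly in the prior. The constant $K$ depends on $L$ only through $\Omega$. ∎

## 3. Application to the Selection of Degrees

We consider the *posterior mean* $\sum_m\Pi(m)C^\#_{m,n}$ and the *posterior draw* $C^\#_{m,n}$ with $m\sim\Pi$. Probabilities concerning a draw include the randomness of $m$. Summing (10) over $m$ gives
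$$\Pi_1(\mathcal B_n(K))\,\Pi_0(\mathcal A_n)\le K\,\Pi_0(\mathcal B_n(K))\,\Pi_1(\mathcal A_n)\tag{18}$$
with probability at least $1-\eta$. The two sets in (18) are disjoint.

### 3.1. Accuracy in the Supremum Norm

**Theorem 2.** *Let $C_0$ have a Lipschitz density, and let $C_1$ be a block copula with $L\ge L_0$. Let $\hat C_n$ be the posterior mean or a posterior draw.*

*(i) Let $a_n,b_n$ be as in Section 2.4. For every $\eta>0$ there is a $\kappa=\kappa(C_0,L,\eta)>0$ such that every sequence of priors with $\Pi_0(\mathcal A_n)\to1$ in probability satisfies*
$$\liminf_{n\to\infty}\Pr\nolimits_{C_1}\big(\|\hat C_n-C_1\|\ge\kappa\beta_n^{-1/2}\big)\ge1-\eta.$$

*(ii) Let $k_n\in[n^{2/(d+1)},n]$ be integers and let $t\ge1$. Among the sequences of priors with $\Pi_0([k_n/t,k_n]^d)\to1$ in probability, the smallest attainable order of $\sup_CE\|\hat C_n-C\|$ is $k_n^{-1/2}$. It is attained by the point mass at $(k_n,\ldots,k_n)$.*

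**Proof.** Let $m_j=m_-$ and $l\ne j$. Let $Y_j\sim\mathrm{Bin}(m_j,\frac12)$ and $Y_l\sim\mathrm{Bin}(m_l,\frac12)$ be independent. Every copula is bounded by $\min(u_j,u_l)$. Hence, for every sample and every $m$,
$$C^\#_{m,n}(\tfrac12,\ldots,\tfrac12)\le\frac12-\frac12E\Big|\frac{Y_j}{m_j}-\frac{Y_l}{m_l}\Big|\le\frac12-\frac12E\Big|\frac{Y_j}{m_j}-\frac12\Big|\le\frac12-\frac1{7\sqrt{m_-}}.\tag{19}$$
The last step uses $E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}$. Since $L$ is even, $C_1(\frac12,\ldots,\frac12)=\frac12$.

Under the hypothesis of (i), $\Pi_0(\mathcal B_n(K))\to0$ in probability. By (18), $\Pi_1(\mathcal B_n(K))=o_P(1)$ on an event of probability at least $1-\eta$. Now (19) proves (i) for both estimators.

For (ii), take $a_n=\min(k_n/t,n^{2/3})$ and $b_n=k_n$. Then $\beta_n\le tk_n$, so (i) gives the lower bound. For the point mass, (1) gives $E\|\hat C_n-C\|\le d/(2\sqrt{k_n})+A/\sqrt n$. ∎

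Reading (18) in the other direction gives the price of root-$n$ consistency.

**Theorem 3.** *Suppose that, for some sequence of priors, a posterior draw has uniform error $O_P(n^{-1/2})$ at every copula with a bounded density. Let $C_0$ have a Lipschitz density and no coordinate that is independent of the vector of the others. Then $\Pi_0(m_+\le b_n)\to0$ in probability for every sequence $b_n=o(n)$.*

**Proof.** We first bound the bias at $C_0$ from below. Let $P_jF(u)=F(u)-u_jF(u^{(j)})$, where $u^{(j)}$ is $u$ with $u_j$ replaced by one. By assumption, $\delta_j=\|P_jC_0\|>0$.

The value $P_jC_0(u)$ is the covariance of $1\{V_{1j}\le u_j\}$ with another indicator, so $|P_jC_0(u)|\le q(u_j)$. The operator $B_m$ is positive, commutes with $P_j$ and multiplies $q(u_j)$ by $1-1/m_j$. Thus, for every integer $k\ge1$,
$$\delta_j\le\|B_m^kP_jC_0\|+2\|B_m^kC_0-C_0\|\le\tfrac14e^{-k/m_j}+2k\|B_mC_0-C_0\|.$$
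Taking $k=\lceil m_j\log(1/\delta_j)\rceil$ shows that $\|B_mC_0-C_0\|\ge\kappa(C_0)/m_-$.

We also have $\|C^\#_{m,n}-B_mC_0\|\le\|C_n^\#-C_0\|=O_P(n^{-1/2})$ for all $m$. Root-$n$ consistency at $C_0$ therefore implies $\Pi_0(m_-<n^{1/3})\to0$.

We may assume $b_n\ge a_n:=n^{1/3}$. Then $\beta_n=o(n)$. At a block copula $C_1$ with $L\ge L_0$, root-$n$ consistency and (19) imply $\Pi_1(\mathcal B_n(K))\to1$ and $\Pi_1(\mathcal A_n)\to0$ for every $K$. Since $\eta$ is arbitrary, (18) gives $\Pi_0(\mathcal A_n)\to0$. ∎

The estimator in [9] uses the marginal posterior modes of the degrees. For $d\ge3$ and degrees of order $n^{2/3}$, a more direct comparison covers that estimator under a weaker hypothesis.

**Proposition 1.** *Let $d\ge3$ and $t\ge1$, and let $C_0$ have a bounded density. Put $\mathcal A=[n^{2/3}/t,tn^{2/3}]^d$, and suppose that $\liminf_n\Pr\{\Pi_0(\mathcal A)\ge e^{-n}\}>0$. Then, at the comonotone copula $M(u)=\min_ju_j$ and for large $n$, the ECBC based on the marginal posterior modes almost surely has uniform error at least $\kappa n^{-1/3}$, where $\kappa=\kappa(C_0,t)>0$.*

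**Proof.** Let $b=tn^{2/3}$, and allow the constants to depend on $C_0$ and $t$. By Lemma 3(i) with deviation parameter $n$, we have $\sup_{\mathcal A}S_0\le An$ with probability tending to one. Fix a sample for which this holds and $\Pi_0(\mathcal A)\ge e^{-n}$.

Under $M$, the statistic $S_M(m)=\sum_r\log\sum_s\prod_jg_{m_j}(r,s)$ is nonrandom. Lemma 1(ii)–(iii) and the bound $\sum_r\log q(r/(n+1))\ge-An$ give
$$S_M(m)\ge n\log\frac n{\sqrt b}-An\quad(m\in\mathcal A),\qquad S_M(m)\le n\log\frac n{\sqrt{Kb}}+An\quad(m_+>Kb).$$
For large $K$, the infimum of $S_M-S_0$ on $\mathcal A$ therefore exceeds its supremum on $\{m_+>Kb\}$ by at least $2n$. By (2), $\Pi_M(m_+>Kb)\le e^{-2n}/\Pi_0(\mathcal A)\le e^{-n}$.

Each marginal posterior thus has an atom of mass at least $1/(2Kb)$ in $[1,Kb]$, and all its modes lie in that interval. Now apply (19). ∎

### 3.2. Comparison with the Optimal Degrees

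For a copula $C\in C^2([0,1]^d)$, put
$$\varphi_j=\tfrac12q(u_j)\,\partial_j^2C,\qquad v_j=\int\partial_jC\,(1-\partial_jC)\sqrt{q(u_j)/\pi}\,du,$$
$$Q_C(s)=\Big\|\sum_js_j\varphi_j\Big\|_2^2-\sum_jv_j\sqrt{s_j},\qquad s\in[0,\infty)^d.$$
With $s_j(m)=n^{2/3}/m_j$, the quantity $n^{-4/3}Q_C(s(m))$ is the degree-dependent part of the asymptotic mean squared error of [4], integrated and written for dimension-varying degrees. We use it only as a criterion for judging degrees. No smoothing corresponds to $Q_C(0)=0$.

Call $C$ *nondegenerate* if
$$\Gamma(C)=\min\Big\{\Big\|\sum_js_j\varphi_j\Big\|_2:\ s\ge0,\ \max_js_j=1\Big\}>0.$$
The continuous function $\partial_jC$ takes all values in $[0,1]$, so $0<v_j\le1$. For nondegenerate $C$, the criterion is strictly convex and coercive, and its $j$th partial derivative is $-\infty$ at $s_j=0$. It therefore has a unique minimizer $s^*(C)\in(0,\infty)^d$, and its minimum is negative.

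**Theorem 4.** *Suppose that, for some sequence of priors, $\Pi_0([n^{2/3}/t,tn^{2/3}]^d)\to1$ in probability for some $t\ge1$ and one copula $C_0$ with a Lipschitz density. Then, for all $\eta,T_0>0$, there is a nondegenerate $C^\infty$ copula $C_1$ at which a posterior draw $m$ satisfies*
$$\liminf_{n\to\infty}\Pr\nolimits_{C_1}\{Q_{C_1}(s(m))\ge T_0\}\ge1-\eta.$$
*In particular, no sequence of priors gives $s(m)\to s^*(C)$ in probability at every nondegenerate $C^\infty$ copula.*

**Proof.** Let $C_L$ denote the band copula. We claim that $\Gamma(C_L)\to\infty$. Otherwise, along a subsequence, $\Gamma(C_L)$ is bounded and the vectors attaining it converge to some $s\ge0$ with $\max_js_j=1$.

Since $C_L\to M$ uniformly, integration by parts against test functions shows that the distribution $\sum_js_jq(u_j)\partial_j^2M$ on $(0,1)^d$ belongs to $L^2$. But each $-\partial_j^2M$ is a nonzero positive measure carried by the null set $\{u_j=\min_{l\ne j}u_l\}$. This contradiction proves the claim.

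Apply (18) with $a_n=n^{2/3}/t$ and $b_n=tn^{2/3}$, so that $\beta_n=b_n$. There is a $K$, independent of $L\ge L_0$, such that under $C_L$ we have $\max_js_j(m)\ge1/(Kt)$ with probability at least $1-\eta-o(1)$. On this event,
$$Q_{C_L}(s(m))\ge\inf_{r\ge1/(Kt)}\{\Gamma(C_L)^2r^2-d\sqrt r\}.$$
The right side exceeds $T_0$ for a sufficiently large fixed $L$.

For the last assertion, convergence to $s^*$ at one nondegenerate band copula implies the hypothesis of the theorem. The conclusion then rules out convergence to $s^*(C_1)$, where $Q_{C_1}$ is negative. ∎

### 3.3. A Selector That Avoids Both Lower Bounds

We combine the usual plug-in principle with a check on the distance from the unsmoothed estimator.

**Step 1.** Compute the pilot ECBC $\tilde C$ with all degrees equal to $k=\lceil n^{1/5}\rceil$.

**Step 2.** Let $\hat s$ minimize $Q_{\tilde C}$ over $[1/\log n,\log n]^d$, and put $\tilde m_j=\lceil n^{2/3}/\hat s_j\rceil$.

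**Step 3.** Set $\hat m=\tilde m$ if $\|C^\#_{\tilde m,n}-C_n^\#\|\le n^{-1/2}$. Otherwise set $\hat m=(n,\ldots,n)$.

**Theorem 5.** *For $n\ge3$, this selector satisfies $\sup_CE\|C^\#_{\hat m,n}-C\|\le An^{-1/2}$, where the supremum is over all copulas. At every nondegenerate copula $C\in C^2([0,1]^d)$, we have $s(\hat m)\to s^*(C)$ in probability.*

**Proof.** By Step 3 and (1), $\|C^\#_{\hat m,n}-C_n^\#\|\le d/(2\sqrt n)$ for every sample. The second bound in (1) then gives the first assertion.

Now let $C$ be nondegenerate and of class $C^2$. The derivatives of $B_{(k,\ldots,k)}C$ up to order two converge uniformly to those of $C$. The corresponding derivatives of $B_{(k,\ldots,k)}(C_n^\#-C)$ are bounded by $4k^2\|C_n^\#-C\|=o_P(1)$. Hence $Q_{\tilde C}\to Q_C$ locally uniformly in probability, and convexity gives $\hat s\to s^*(C)$.

It remains to show that Step 3 accepts $\tilde m$. Since $C$ has continuous first derivatives, the empirical copula process converges weakly in the supremum norm to a process with continuous paths [13]. The same holds for $\mathbb G_n=\sqrt n(C_n^\#-C)$, because $C_n^\#$ is within $O(1/n)$ of the empirical copula.

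As $\tilde m_-\ge n^{2/3}/\log n$, asymptotic equicontinuity gives $\|B_{\tilde m}\mathbb G_n-\mathbb G_n\|=o_P(1)$. Taylor's formula gives $\|B_{\tilde m}C-C\|=O(1/\tilde m_-)=o(n^{-1/2})$. Therefore $\sqrt n\|C^\#_{\tilde m,n}-C_n^\#\|=o_P(1)$. ∎

## 4. Concluding Remarks

For the posterior mean and for posterior draws, no prior combines degrees of order $n^{2/3}$ at a copula having a Lipschitz density with a worst-case uniform rate better than $n^{-1/3}$. Theorem 5 shows that the same family of estimators can combine such degrees with the rate $n^{-1/2}$. The loss comes from the likelihood used to select the degrees.

Inequality (10) also covers joint posterior modes, and hence penalized maximum likelihood, whenever $\tau_n/\log n\to\infty$. This condition always holds for $d\le3$. If a mode of $\Pi_0$ lies in $\mathcal A_n$, then (10) gives
$$\Pi_1(m)\le Kn^de^{-\tau_n/K}\max_{\mathcal A_n}\Pi_1\qquad\text{on }\mathcal B_n(K),$$
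so for large $n$ no mode of $\Pi_1$ lies in $\mathcal B_n(K)$.

The results have three limitations. First, Theorem 2(i) remains valid for degrees of polynomial order below $n^{2/(d+1)}$, but we have not shown that it is sharp there. Second, Proposition 1 does not cover marginal modes when $d=2$. Third, Theorem 4 concerns the asymptotic criterion evaluated at the selected degrees, and does not give an expansion of the exact risk with random degrees.
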